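# A root-$n$ threshold for simulation that is valid for every statistic under random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the censoring distribution is known, simulation turns any statistic of a right-censored sample into a valid plausibility function. Cahoon and Martin substitute a Kaplan–Meier estimate for the unknown distribution and obtain asymptotic validity for one statistic, the relative likelihood. We determine how much data must be altered to recover the guarantee for all statistics.

Consider an arbitrary simulation scheme that may first delete $k$ of the $n$ records and insert $k$ others. Suppose the model is regular, the true censoring law has no atoms on some initial interval, and the chance of being censored there has nonzero gradient in the parameter. A scheme that reproduces the null distribution of the relative likelihood, and is asymptotically valid uniformly over statistics and censoring laws, exists if and only if $k/\sqrt n\to\infty$. For $k\le\kappa\sqrt n$, the two errors sum to at least $e^{-K(1+\kappa^2)}$ in the limit.

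The matching construction replays the observed censorings according to their ranks in the risk set, and is exactly valid at every sample size. If follow-up ends at a fixed time that is reached with positive probability, its limiting error for $k\sim\kappa\sqrt n$ also decays exponentially in $\kappa^2$.

*Keywords and phrases:* inferential model; Kaplan–Meier estimator; lower bound; Monte Carlo test; relative likelihood.

## 1 Introduction

In a time-to-event study, each subject reveals either its event time or its censoring time, whichever comes first. Let $X_1,\dots,X_n$ be iid event times with continuous distribution function $F_\theta$ on $(0,\infty)$. Let $C_1,\dots,C_n$ be iid censoring times, independent of the event times, with unknown distribution $G$ on $(0,\infty]$. The data $Y$ consist of the records

$$T_i=\min(X_i,C_i),\qquad D_i=1(X_i\le C_i),\qquad i=1,\dots,n. \tag{1}$$

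The likelihood is proportional to $L_Y(\theta)=\prod_i f_\theta(T_i)^{D_i}\bar F_\theta(T_i)^{1-D_i}$, where $f_\theta$ is the density and $\bar F_\theta=1-F_\theta$. Thus the relative likelihood $R_Y(\theta)=L_Y(\theta)/\sup_\vartheta L_Y(\vartheta)$ is free of $G$, although its distribution is not.

A generalized inferential model (Martin, 2015, 2018) measures the plausibility of $\theta$ by comparing a statistic with its values on data simulated under $\theta$. The result is valid whichever statistic is chosen. With censored data, however, the simulation needs $G$. Cahoon and Martin (2019) use the Kaplan–Meier estimator of $G$, as in the bootstraps of Efron (1981) and Hjort (1992). Their theorem says that the plausibility based on $R_Y(\theta)$ is asymptotically uniform, and they leave finite-sample validity open. Martin (2025) revisits the example.

There are two established ways to obtain finite-sample guarantees with a nuisance parameter. One maximizes the p-value of a given statistic over the unknowns (Berger and Boos, 1994; Wang and Liu, 2026). The other generates replicates that are nearly exchangeable with the data and therefore serve all statistics at once (Barber and Janson, 2022; Bhaduri et al., 2025). The second retains the generality of the inferential model construction, but the cited results concern parametric nuisances and give approximate validity.

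In this paper we find the cost of retaining that generality when $G$ is unrestricted. We allow any method of simulation, and we allow it to edit the data first. Under the regularity and nondegeneracy conditions (3) and (6) below, $O(\sqrt n)$ edits are never enough: the scheme either misstates the null distribution of the relative likelihood or is invalid for some statistic and some $G$, even in the limit. Any budget of larger order is enough, and validity can then be made exact. The lower bound concerns schemes that serve every statistic. It does not apply to a correction designed for one statistic alone.

Section 2 formulates the problem. Section 3 gives the construction and the lower bound, and Section 4 checks their conditions in the models studied by Cahoon and Martin. Section 5 concludes, and the proofs are in the appendices.

## 2 Background

### 2.1 Generalized inferential models

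Fix the value $\theta$ whose plausibility is wanted. Write $F=F_\theta$, $\Lambda=-\log\bar F$, and $\mathsf P_G$ for probability under $(\theta,G)$. Put $\pi(t)=\mathsf P_G(T\ge t)$. A *data set* is a finite multiset of records, and a *statistic* is a measurable real function of data sets. Small values count against $\theta$.

If $G$ is known, one can draw an independent copy $Y^*$ of $Y$. For any statistic $V$, the plausibility $p=\mathsf P_G\{V(Y^*)\le V(Y)\mid Y\}$ is then *valid*:

$$\mathsf P_G(p\le\alpha)\le\alpha,\qquad 0\le\alpha\le1. \tag{2}$$

When (2) holds at each $\theta$, the parameter values with plausibility above $\alpha$ form a $1-\alpha$ confidence region. Suprema over $\theta$ give valid plausibilities for composite hypotheses. We call the known-$G$ plausibility with $V(y)=R_y(\theta)$ the *oracle*.

We say that $(\theta,G)$ is *regular* if there is $h:(0,\infty)\to\mathbb R^d$ with $\int hh^\top\pi\,d\Lambda=I_d$ such that, under $\mathsf P_G$,

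$$-2\log R_Y(\theta)=\|Z_h(Y)\|^2+o_P(1),\qquad Z_h(y)=|y|^{-1/2}\sum_{(t,\delta)\in y}\Big\{\delta h(t)-\int_0^t h\,d\Lambda\Big\}. \tag{3}$$

This is the usual expansion behind Wilks's theorem. In a smooth model, $h$ is the gradient of the log hazard, standardized by the Fisher information. The summands are martingale integrals with mean zero and identity covariance.

Let $U(y)=\Pr\{\chi^2_d\ge-2\log R_y(\theta)\}$, with $R_y(\theta)=1$ where the ratio is undefined. This is a strictly increasing transform of the relative likelihood, with values in $[0,1]$. Under (3), the oracle equals $U(Y)+o_P(1)$.

### 2.2 Simulation schemes

A *scheme with budget* $k\le n$ uses $Y$, and possibly independent randomization, to produce two objects:

- a working data set $Y^0$, obtained from $Y$ by deleting at most $k$ records and inserting at most $k$ arbitrary records;
- a distribution $Q$ for a replicate $Y^*$, which is either a data set of at most $2n$ records or a symbol $\partial$ denoting an abandoned simulation.

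The scheme may depend on $n$, $\theta$ and the model, but not on the unknown $G$ or on the statistic. Its plausibility for $V$ is

$$p^V=Q\{V(Y^*)\le V(Y^0)\},\qquad V(\partial)=-\infty. \tag{4}$$

A *plug-in scheme* has $Y^0=Y$ and simulates (1) with an estimator $\widehat G$ in place of $G$.

We judge a scheme by two numbers. Its *validity defect* is

$$\varepsilon_n=\sup_{G,V,\alpha}\{\mathsf P_G(p^V\le\alpha)-\alpha\}.$$

Its *approximation error* at a single regular pair $(\theta,G_0)$ is

$$\eta_n=\mathsf E_{G_0}|U(Y^0)-U(Y)|+\mathsf E_{G_0}\rho,\qquad \rho=\sup_{0\le u\le1}|Q\{U(Y^*)\le u\}-u|.$$

So $\eta_n\to0$ means that editing preserves the relative likelihood and that the simulation recovers its null distribution. The latter is the property on which Cahoon and Martin base their theorem. Since $\mathsf E_{G_0}|p^U-U(Y)|\le\eta_n$, such a scheme agrees asymptotically with the oracle, both at $(\theta,G_0)$ and under contiguous alternatives.

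Either number is easy to control alone. The choice $Y^*=Y^0=Y$ gives $\varepsilon_n=0$, and simulating from $G_0$ regardless of the data gives $\eta_n\to0$. The question is what budget controls both.

## 3 The cost of validity under censoring

### 3.1 Construction

A subject who fails conceals its censoring time, so conditioning on $C_1,\dots,C_n$ leaves order $n$ quantities unknown. We instead attach censoring to *positions in the risk set*. The data reveal what happened at every occupied position. A replicate that starts slightly smaller than the real sample will seldom need any other position.

Choose integers $1\le\ell<k<n$, and put $m=n-k$ and $n'=n-\ell$. The subjects must be indexed independently of their outcomes. Let $Y^0$ consist of the first $m$ records. The last $\ell$ subjects serve only to set a cutoff $\sigma=\max_{i>n'}T_i$. We call subjects $1,\dots,n'$ *real*.

A subject is *at risk* at $t$ if it has not departed before $t$. Its *rank* is its position, in index order, among the members of its sample who are at risk. For each real subject censored at a time $t<\sigma$, store the pair $(t,j)$, where $j$ is its rank at $t$. The *replay scheme* generates $Y^*$ as follows.

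1. Give $m$ artificial subjects iid lifetimes $X_1^*,\dots,X_m^*$ from $F$.
2. Move forward through $(0,\sigma)$. Artificial subject $i$ fails at $X_i^*$ if still at risk. At each stored pair $(t,j)$, censor the artificial subject of rank $j$, if there is one.
3. If more artificial than real subjects are at risk at some $t\le\sigma$, return $\partial$.
4. Otherwise, give the artificial subject of rank $j$ at $\sigma$ the record of the real subject of rank $j$ at $\sigma$.

Ranks at time $t$ are computed before any departures at $t$, so tied censoring times cause no ambiguity.

Reusing observed censoring times is familiar from the conditional bootstrap (Davison and Hinkley, 1997, Sec. 3.5), which imputes the concealed ones from $\widehat G$. Attaching randomness to levels rather than individuals is in the spirit of Donnelly and Kurtz (1999). Our validity proof bounds a conditional p-value given a partly latent object, a principle also used by Wang and Liu (2026).

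### 3.2 Validity properties

**Theorem 1.** *Let $F$ be continuous and $1\le\ell<k<n$. The replay scheme has the following properties.*

*(a) Its validity defect is zero. For any $M$ replicates, the Monte Carlo plausibility $[1+\sum_{i=1}^M1\{V(Y^{*i})\le V(Y^0)\}]/(M+1)$ also satisfies (2) for every $G$ and $V$.*

*(b) For every $G$,*

$$\mathsf P_G(Y^*=\partial)\le4\,\mathsf E_G\exp\Big\{-\frac{(k-\ell)^2\pi(\sigma)^2}{2n}\Big\}\le\frac{6\ell\sqrt n}{k-\ell}. \tag{5}$$

*(c) If $(\theta,G_0)$ is regular, $\ell\to\infty$ and $k=o(n)$, then $\eta_n\le\mathsf P_{G_0}(Y^*=\partial)+o(1)$.*

*Proof.* See Appendix A. ∎

Parts (a) and (b) need no smoothness of the model and no condition on $G$. Part (c) is local in $\theta$. At a distant value that predicts much longer lifetimes than were observed, most replicates may be abandoned, making the plausibility large.

A standard safeguard is available. For a fixed prior $\nu$, the ratio $q=L_Y(\theta)/\int L_Y\,d\nu$ satisfies (2) by Markov's inequality. By a union bound, so does $\min\{1,\ p^U/(1-n^{-1}),\ nq\}$. This differs from $p^U$ by $o_P(1)$ at the true parameter, and is small wherever $nq$ is small.

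### 3.3 Lower bounds

One might hope to avoid discarding data by improving the estimator of $G$. No estimator achieves this.

**Theorem 2.** *For every continuous $F$ and every sequence of plug-in schemes, $\varepsilon_n\to1$.*

*Proof.* See Appendix B. ∎

The main result covers all schemes, including those whose simulated records are dependent. It assumes that, for some $t_0$ with $\mathsf P_{G_0}(T>t_0)>0$,

$$G_0\text{ has no atoms in }(0,t_0],\qquad c:=-\int_0^{t_0}\bar F(x)\Big\{\int_0^xh\,d\Lambda\Big\}\,dG_0(x)\ne0. \tag{6}$$

In a smooth model, $c$ is the standardized gradient in $\theta$ of $\int_0^{t_0}\bar F_\theta\,dG_0$, the probability of being censored by time $t_0$.

**Theorem 3.** *Let $(\theta,G_0)$ be regular and satisfy (6). There is a constant $K<\infty$ such that, for every $\kappa\ge0$ and every sequence of schemes with $\limsup k_n/\sqrt n\le\kappa$,*

$$\liminf_{n\to\infty}(\varepsilon_n+\eta_n)\ge e^{-K(1+\kappa^2)}.$$

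*The bound remains true if the supremum defining $\varepsilon_n$ is restricted to laws $G$ that are absolutely continuous with respect to $G_0$.*

*Proof.* See Appendix C. ∎

The proof has three steps. A valid scheme cannot add more than about $k$ censorings, because it does not know where $G$ puts its mass. Nor can it lower the empirical censoring rate by much, because that rate carries an unknown parameter. The count and the rate together determine the time at risk, which therefore cannot rise much. But time at risk is correlated with the score for $\theta$, so a faithful simulation of the relative likelihood must sometimes raise it by a large multiple of $\sqrt n$.

**Corollary 4.** *Under the assumptions of Theorem 3, let $e_n(k)$ be the infimum of $\varepsilon_n+\eta_n$ over schemes with budget $k$. Then*

$$e_n(k_n)\to0\quad\Longleftrightarrow\quad k_n/\sqrt n\to\infty.$$

*If, in addition, $G_0(\tau)=1$ and $\mathsf P_{G_0}(T\ge\tau)=\pi_0>0$ for some finite $\tau$, then for $k_n\sim\kappa\sqrt n$ with $\kappa>0$,*

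$$e^{-K(1+\kappa^2)}\le\liminf e_n(k_n)\le\limsup e_n(k_n)\le4e^{-\pi_0^2\kappa^2/2}. \tag{7}$$

*Both upper bounds are achieved by exactly valid schemes that only delete records.*

*Proof.* If $k_n/\sqrt n$ has a bounded subsequence, apply Theorem 3 along it. Otherwise use replay with $k=\min(k_n,\lfloor n^{3/4}\rfloor)$ and $\ell=\lceil(k/\sqrt n)^{1/2}\rceil$. The right side of (5) then vanishes, and Theorem 1(c) applies. For the upper bound in (7), take $k=k_n$ and $\ell=\lceil n^{1/4}\rceil$, and note that $\pi(\sigma)\ge\pi_0$. ∎

Under the conditions of (7), a small limiting error $\delta$ therefore costs a number of records of exact order $\sqrt{n\log(1/\delta)}$.

## 4 Examples

The threshold in Corollary 4 applies to all three simulation designs of Cahoon and Martin (2019).

### 4.1 Exponential

Let $\bar F_\theta(t)=e^{-\theta t}$, $T_+=\sum T_i$ and $D_+=\sum D_i$. When $D_+>0$,

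$$-\log R_Y(\theta)=\theta T_+-D_+-D_+\log(\theta T_+/D_+).$$

A Taylor expansion gives (3) with the constant $h=\mathsf P_{G_0}(D=1)^{-1/2}$. The integrand in (6) is positive. Hence (6) holds whenever $G_0$ has no atoms in $(0,t_0]$ and $0<G_0(t_0)<1$. This includes $G_0=\mathsf{Unif}(0,5)$. If these censoring times are capped at $\tau=4$, then (7) also applies, with $\pi_0=e^{-4\theta}/5$.

### 4.2 Weibull

Let $\bar F_\theta(t)=\exp(-\lambda t^\beta)$ and $G_0=\mathsf{Unif}(0,4)$. The log lifetime has a log-concave location–scale density, so the censored log-likelihood is concave after reparametrization (Burridge, 1981). Its usual local quadratic expansion therefore governs the global maximum, which gives (3). Since $\partial\bar F_\theta/\partial\lambda<0$, condition (6) holds with $t_0=2$.

### 4.3 Log-normal

Here the observations are censored on the left by a $\mathsf{Unif}(0,1)$ variable. Taking reciprocals gives right-censored log-normal data with a continuous censoring law on $(1,\infty)$. Regularity follows from concavity as above. The derivative of $\bar F_\theta$ in the location parameter has constant nonzero sign, so (6) holds with $t_0=2$.

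## 5 Conclusion

Simulation under unknown censoring can be exactly valid for every statistic while matching the oracle for the relative likelihood to first order. Under (3) and (6), this requires a budget of larger order than $\sqrt n$, and any such budget suffices.

The constants in the two exponents of (7) have not been matched. The lower bound uses rough censoring laws, and quantitative smoothness assumptions on $G$ might reduce the cost. We have not studied the small-sample power of replay, and (5) is of little use at the sample sizes simulated by Cahoon and Martin. Finally, replay relies on a common censoring law, so the corresponding threshold under covariate-dependent censoring is not settled here.

## Appendix A. Proof of Theorem 1

**A representation of the sample.** Condition on the last $\ell$ records. Almost surely $\pi(\sigma)>0$. Let $\Pi_1,\dots,\Pi_{n'}$ be iid random subsets of $(0,\sigma)$, each constructed as follows. Take a Poisson process whose intensity is the continuous part of the hazard measure of $G$, and add each atom $t$ independently with probability $G(\{t\})/\bar G(t-)$. These sets are finite, have independent restrictions to disjoint intervals, and satisfy

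$$\Pr\{\Pi_j\cap(a,b]=\varnothing\}=\bar G(b)/\bar G(a),\qquad0\le a<b<\sigma.$$

Independently, let $W_1,\dots,W_{n'}$ be iid with the law of $(T,D)$ given $T\ge\sigma$.

For $r\le n'$, define records $\Psi(x_1,\dots,x_r)$ by running $r$ subjects with lifetimes $x_i$ through $(0,\sigma)$. The subject of rank $j$ is censored at $t$ if $t\in\Pi_j$. The subject of rank $j$ at $\sigma$ receives the record $W_j$. This map has two properties.

(i) The first $m$ records of $\Psi(x_1,\dots,x_{n'})$ are $\Psi(x_1,\dots,x_m)$. Indeed, a subject's rank does not depend on subjects with larger indices.

(ii) If the lifetimes are iid from $F$ and independent of $(\Pi,W)$, the records are iid with the law in (1).

To prove (ii), first fix the lifetimes. Suppose $r'$ subjects remain after time $a<\sigma$, where $a$ is zero or a departure time. By the strong Markov property, the first points of $\Pi_1,\dots,\Pi_{r'}$ after $a$ are conditionally iid. Their law is that of $C$ given $C>a$, with values $C\ge\sigma$ corresponding to no point. The remaining censoring times in ordinary sampling have the same conditional law.

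Ranks are constant up to and including the next departure. Its time, subjects and types therefore have the same conditional law in both experiments. By induction, the observed histories on $(0,\sigma)$ have the same law. Now average over the lifetimes. Given the observed history, the remaining records in either experiment are iid with the law of $W_1$. This proves (ii).

We may thus realize the real sample as $\Psi(X_1,\dots,X_{n'})$. Define the *ideal replicate* $\widetilde Y=\Psi(X_1^*,\dots,X_m^*)$. Let $\mathcal F$ be generated by $\Pi$, $W$ and the last $\ell$ records. By (i), $Y^0$ and any number of ideal replicates are conditionally iid given $\mathcal F$.

The stored pairs are exactly those $(t,j)$ for which $t\in\Pi_j$ and at least $j$ real subjects are at risk at $t$. Likewise, the real sample reveals $W_j$ for every rank occupied at $\sigma$. Replay therefore follows the ideal replicate for as long as its risk set is no larger than the real one. Consequently $Y^*=\widetilde Y$, unless the ideal risk set is larger at some $t\le\sigma$, in which case $Y^*=\partial$.

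**Part (a).** In both cases $V(Y^*)\le V(\widetilde Y)$. Let $H^V$ be the conditional distribution function of $V(\widetilde Y)$ given $\mathcal F$. Integrating over the artificial lifetimes gives $p^V\ge H^V(V(Y^0))$. Since $H^V$ is also the conditional distribution function of $V(Y^0)$, (2) follows. Similarly, the Monte Carlo plausibility is at least its counterpart based on ideal replicates, which is valid by exchangeability.

**Part (b).** Condition on $\sigma$. Let $r(t)$ and $\tilde r(t)$ be the real and ideal numbers at risk. If $\tilde r(t)>r(t)$ for some $t\le\sigma$, then

$$\{\tilde r(t)-m\pi(t)\}+\{n'\pi(t)-r(t)\}>(k-\ell)\pi(\sigma).$$

One of the two terms exceeds half the right side. For an iid sample of size at most $n$, the number at risk deviates somewhere from its mean by more than $x$ with probability at most $2e^{-2x^2/n}$ (Massart, 1990). By (ii) this applies to both samples, and gives the first inequality in (5).

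Next, $\mathsf P_G\{\pi(T)\le x\}\le x$, so $\mathsf P_G\{\pi(\sigma)\le x\}\le\ell x$. Integration by parts bounds the middle expression in (5) by

$$4\ell\int_0^\infty e^{-(k-\ell)^2x^2/(2n)}\,dx\le\frac{6\ell\sqrt n}{k-\ell}.$$

**Part (c).** We have $\mathsf E\|Z_h(Y^0)-Z_h(Y)\|^2=2d(1-\sqrt{m/n})\to0$. By (3), the first term of $\eta_n$ vanishes.

For the second term we use two ideal replicates $\widetilde Y^1,\widetilde Y^2$, following the device of Hoeffding (1952). Fix $t_1$ with $\mathsf P_{G_0}(T>t_1)>0$, and a bounded function $\tilde h$ that vanishes beyond $t_1$. Since $\ell\to\infty$, the event $\sigma>t_1$ has probability tending to one. On it, the conditional law of the two histories up to $t_1$ does not depend on $\sigma$.

In the filtration generated by $\Pi$ and these histories, the failure count of replicate $i$ has the continuous compensator $\int\tilde r_i\,d\Lambda$. Thus $Z_{\tilde h}(\widetilde Y^1)$ and $Z_{\tilde h}(\widetilde Y^2)$ are terminal values of martingales with jumps of order $m^{-1/2}$. They are orthogonal because the two failure counts have no common jumps. Their predictable variations converge in probability to $\int_0^t\tilde h\tilde h^\top\pi\,d\Lambda$, by (ii) and the Glivenko–Cantelli theorem.

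Martingales with uniformly vanishing jumps, whose predictable covariation converges to a continuous deterministic limit, are asymptotically Gaussian with that covariance (Andersen et al., 1993, Theorem II.5.1). The two vectors therefore have independent Gaussian limits.

Since $\Lambda$ is continuous, such functions $\tilde h$ are dense in $L^2(\pi\,d\Lambda)$. Moreover, by (ii),

$$\mathsf E\|Z_h(\widetilde Y^i)-Z_{\tilde h}(\widetilde Y^i)\|^2=\int\|h-\tilde h\|^2\pi\,d\Lambda.$$

It follows that $Z_h(\widetilde Y^1)$ and $Z_h(\widetilde Y^2)$ converge jointly to independent standard normal vectors. Each ideal replicate is an ordinary sample, so (3) applies to it. Hence $U(\widetilde Y^1)$ and $U(\widetilde Y^2)$ converge jointly to independent uniforms.

For each $u\in[0,1]$, conditional independence now gives $\mathsf EH^U(u)\to u$ and $\mathsf E\{H^U(u)^2\}\to u^2$. By monotonicity, $\mathsf E\sup_{0\le u\le1}|H^U(u)-u|\to0$. Finally,

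$$0\le Q\{U(Y^*)\le u\}-H^U(u)\le Q(\partial).$$

Taking the supremum over $u$ and then expectations completes the proof. ∎

## Appendix B. Proof of Theorem 2

We first show that a scheme cannot locate censoring times it has not seen. The random-support argument is of the kind used for sample amplification (Axelrod et al., 2020).

Suppose $G_0$ has no atoms in $(0,t_0]$ and $0<G_0(t_0)<1$. Partition $(0,t_0]$ into $n^5$ intervals of equal $G_0$-mass, called *inner cells*. Let $(t_0,\infty]$ be one further cell. Draw $\xi_1,\dots,\xi_{n^3}$ iid from $G_0$, and put

$$G_\xi=n^{-3}\sum_lG_0(\,\cdot\mid\text{the cell containing }\xi_l).$$

This law is absolutely continuous with respect to $G_0$. An inner cell is *marked* if it contains some $\xi_l$. It is *occupied* by a data set $y$ if it contains the time of a censored record of $y$.

Let $N(y)$ count the censored records of $y$ in $(0,t_0]$, and let $N_\xi(y)\le N(y)$ count the marked cells it occupies. Write $\bar{\mathsf P}$ for the experiment that draws $\xi$, samples $Y$ under $G_\xi$, and runs the scheme.

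**Lemma 5.** *For any sequence of schemes, the laws of $(Y,Y^0,Q,Y^*)$ under $\bar{\mathsf P}$ and $\mathsf P_{G_0}$ differ by at most $1/n$ in total variation. With $\bar{\mathsf P}$-probability tending to one, $N_\xi(Y)=N(Y)$ and every marked cell occupied by $Y^*$ is occupied by $Y$.*

*Proof.* Generate each $C_i$ by choosing a uniform index $l$ and sampling from the cell of $\xi_l$. The $n$ indices are distinct with probability at least $1-1/n$. Condition on any distinct values for them. Then the $C_i$ and the unused $\xi_l$ are all iid from $G_0$, which proves the first assertion.

Two of the $C_i$ share an inner cell with probability at most $n^{-3}$. Otherwise $N_\xi(Y)=N(Y)$.

A marked cell not occupied by $Y$ contains either an unused $\xi_l$ or a $C_i$ with $D_i=1$. Given $Y$, these at most $n^3$ variables are independent of $Y^*$. Each falls in any specified inner cell with conditional probability at most $n^{-5}/\bar G_0(t_0)$. Since $Y^*$ occupies at most $2n$ cells, it occupies such a marked cell with probability at most $2/\{n\bar G_0(t_0)\}$. ∎

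To prove Theorem 2, choose $G_0$ and $t_0$ as above with $F(t_0)<1$. Then $v=\mathsf P_{G_0}(D=0,T\le t_0)>0$. Put $j=\lceil vn/2\rceil$, and define

$$A_\xi=\{y:N(y)=N_\xi(y)\ge j\},\qquad V_\xi=-1_{A_\xi}.$$

By Lemma 5 and the law of large numbers, $\bar{\mathsf P}(Y\in A_\xi)\to1$. On that event $p^{V_\xi}=Q(A_\xi)$.

Outside an event of vanishing probability, $Y^*\in A_\xi$ forces its first $j$ censored times in $(0,t_0]$ to lie in distinct cells among the at most $n$ occupied by $Y$. In a plug-in scheme these times are iid, given $Y$, $\widehat G$ and the indices of the simulated records censored in $(0,t_0]$.

Maclaurin's inequality says that the $j$th elementary symmetric polynomial in $n$ nonnegative numbers with sum at most one is at most $\binom njn^{-j}$. The probability in question is therefore at most

$$j!\binom njn^{-j}=\prod_{i=0}^{j-1}(1-i/n)\longrightarrow0.$$

Hence $\bar{\mathsf E}Q(A_\xi)\to0$, and $\bar{\mathsf P}(p^{V_\xi}\le\alpha)\to1$ for each $\alpha>0$. For each $n$, some fixed $\xi$ attains at least this average probability. Thus $\liminf\varepsilon_n\ge1-\alpha$, and $\alpha$ is arbitrary. ∎

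## Appendix C. Proof of Theorem 3

**Lemma 6.** *For every $G$ included in the definition of $\varepsilon_n$, and every measurable collection $A$ of data sets,*

$$\mathsf P_G(Y^*\in A)\le\mathsf P_G(Y^0\in A)+2\varepsilon_n+3\mathsf E_G\rho.$$

*Proof.* Put $V_\pm=2\cdot1_A\pm U$. Since $0\le U\le1$ on data sets, checking the possible memberships of $Y^0$ and $Y^*$ gives

$$\sum_\pm1\{V_\pm(Y^*)\le V_\pm(Y^0)\}\le1+1_A(Y^0)-1_A(Y^*)+1\{Y^*=\partial\}+1\{U(Y^*)=U(Y^0)\}.$$

For any $V$, integrating $\mathsf P_G(p^V>\alpha)\ge1-\alpha-\varepsilon_n$ over $\alpha$ gives $\mathsf E_Gp^V\ge\frac12-\varepsilon_n$. The left side of the display therefore has mean at least $1-2\varepsilon_n$. Also $Q(\partial)\le\rho$, and $Q\{U(Y^*)=u\}\le2\rho$ for every $u\in[0,1]$. Taking expectations proves the lemma. ∎

**Notation.** Write $\mathsf P_0=\mathsf P_{G_0}$. Pass to a subsequence along which $\varepsilon_n+\eta_n$ tends to its lower limit $\zeta$. We may assume $\zeta\le1$. The assumptions imply $0<G_0(t_0)<1$, so Lemma 5 is available.

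Put $\Gamma(t)=-\log\bar G_0(t\wedge t_0)$ and $\gamma=\Gamma(t_0)$. By Fubini's theorem,

$$\mathsf E_0\Gamma(T)=\int_0^{t_0}\bar F\,dG_0=\mathsf P_0(D=0,T\le t_0)=:v.$$

Define a centered measure of time at risk and a censoring residual by

$$b(y)=\frac{\sum_{(t,\delta)\in y}\Gamma(t)-nv}{\sqrt n},\qquad s(y)=\frac{\sum_{(t,\delta)\in y}\Gamma(t)-N(y)}{\sqrt n}.$$

We write $b,b^0,b^*$ for the values at $Y,Y^0,Y^*$, and likewise for $s$, $N$ and $U$. Below, events involving starred quantities are understood to require $Y^*\ne\partial$.

Fix $w>(1+\gamma)\kappa$. Each record contributes a number in $[-1,\gamma]$ to $\sqrt n\,s$. Hence, for large $n$,

$$|s^0-s|\le w,\qquad|b^0-b|\le w,\qquad k_n/\sqrt n\le w. \tag{8}$$

Under $\mathsf P_0$ these contributions are iid with mean zero. The bounds of Hoeffding (1963) give, for real $u$ and $x>0$,

$$\mathsf E_0e^{us}\le e^{u^2(1+\gamma)^2/8},\qquad\mathsf P_0(|s|\ge x)\le2e^{-2x^2/(1+\gamma)^2}. \tag{9}$$

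All $o(1)$ terms below refer to $n\to\infty$ with the other constants fixed.

**Step 1: the number of censorings cannot rise much.** Deleting a record does not increase $N-N_\xi$, and inserting one increases it by at most one. By Lemma 5,

$$\bar{\mathsf P}\{N(Y^0)-N_\xi(Y^0)>k_n\}\to0.$$

Apply Lemma 6 with $G=G_\xi$ and $A=\{N-N_\xi>k_n\}$, and average over $\xi$. This gives

$$\bar{\mathsf P}\{N^*>N_\xi(Y^*)+k_n\}\le2\varepsilon_n+3\bar{\mathsf E}\rho+o(1).$$

Lemma 5 also shows that $N_\xi(Y^*)\le N$ outside an event of vanishing probability, and allows us to pass from $\bar{\mathsf P}$ to $\mathsf P_0$. Therefore

$$\mathsf P_0(N^*>N+k_n)\le3\zeta+o(1). \tag{10}$$

**Step 2: the censoring residual cannot rise much.** For $g>0$, multiply the censoring hazard on $(0,t_0]$ by $e^{g/\sqrt n}$. The resulting law is absolutely continuous with respect to $G_0$. Write $\mathsf P_g$ for the corresponding experiment. Its likelihood ratio is

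$$\frac{d\mathsf P_g}{d\mathsf P_0}=\exp\Big\{\frac{gN}{\sqrt n}-(e^{g/\sqrt n}-1)\sum_i\Gamma(T_i)\Big\}=e^{-gs-r_n},$$

where $r_n=(e^{g/\sqrt n}-1-g/\sqrt n)\sum_i\Gamma(T_i)\ge0$. Since $\Gamma$ is bounded, $r_n\to g^2v/2$ in probability under both laws.

By Cauchy–Schwarz, (9) and $\rho\le1$,

$$\mathsf E_g\rho\le e^{g^2(1+\gamma)^2/4}\sqrt{\eta_n}.$$

For fixed real $x$, changing measure in each direction gives

$$\mathsf P_0(s\le x,\ s^*\ge x+2w)\le e^{gx+g^2v/2}\,\mathsf P_g(s^*\ge x+2w)+o(1),$$

$$\mathsf P_g(s\ge x+w)\le e^{-g(x+w)-g^2v/2}+o(1).$$

Lemma 6 and (8) connect these two bounds:

$$\mathsf P_g(s^*\ge x+2w)\le\mathsf P_g(s\ge x+w)+2\varepsilon_n+3\mathsf E_g\rho.$$

Together they yield

$$\mathsf P_0(s\le x,\ s^*\ge x+2w)\le e^{-gw}+5e^{gx+g^2v/2+g^2(1+\gamma)^2/4}\sqrt\zeta+o(1). \tag{11}$$

Let $J\ge(1+\gamma)^2$ be an integer, and put $g=Jw$ and $K_1=2(1+\gamma)^2J^2$. Suppose $|s|<Jw$ and $s^*\ge s+3w$. Then the event in (11) occurs for $x=jw$, where $j=\lceil s/w\rceil\in\{-J+1,\dots,J\}$. Summing over $j$, and using (9) for $|s|\ge Jw$, we obtain

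$$\mathsf P_0(s^*\ge s+3w)\le(2J+2)e^{-Jw^2}+10Je^{K_1w^2}\sqrt\zeta+o(1).$$

Since $b^*-b=(s^*-s)+(N^*-N)/\sqrt n$, combining this with (8) and (10) gives

$$\mathsf P_0(b^*\ge b+4w)\le\Delta+o(1),\qquad\Delta=(2J+2)e^{-Jw^2}+(10J+3)e^{K_1w^2}\sqrt\zeta. \tag{12}$$

**Step 3: accurate simulation needs a larger rise.** By definition, $Q(U^*>\frac12)\ge\frac12-\rho$. For any $a>6$, it follows that

$$\begin{aligned}
\tfrac12\mathsf P_0(b\le-aw)-\eta_n
&\le\mathsf P_0(b\le-aw,\ U^*>\tfrac12)\\
&\le\mathsf P_0\{b^*\le-(a-4)w,\ U^*>\tfrac12\}+\Delta+o(1)\\
&\le\mathsf P_0\{b^0\le-(a-4)w,\ U^0>\tfrac12\}+\Delta+2\varepsilon_n+3\eta_n+o(1)\\
&\le\mathsf P_0\{b\le-(a-5)w,\ U\ge\tfrac14\}+\Delta+2\varepsilon_n+7\eta_n+o(1).
\end{aligned} \tag{13}$$

The second inequality uses (12) and the third uses Lemma 6. The fourth uses (8) and Markov's inequality for $|U^0-U|$.

By the central limit theorem, $(b,Z_h(Y))$ converges to a centered Gaussian vector $(B,Z)$ with $Z\sim\mathsf N(0,I_d)$. To find the covariance, let $z=Dh(T)-\int_0^Th\,d\Lambda$. The martingale property gives

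$$\mathsf E_0\{1(T>x)z\}=-\bar F(x)\bar G_0(x)\int_0^xh\,d\Lambda.$$

Integrating against $d\Gamma=dG_0/\bar G_0$ on $(0,t_0]$ shows that $\operatorname{Cov}(Z,B)=c$.

Write $\omega^2=\operatorname{Var}B$. Then $B=c^\top Z+B'$, where $B'$ is centered Gaussian with variance $\omega^2-\|c\|^2$. By (6), we can fix $\omega_1>0$ with

$$\omega^2-\|c\|^2<\omega_1^2<\omega^2.$$

Let $z_0^2$ be the upper quartile of $\chi_d^2$. By (3), the limiting form of $U\ge\frac14$ is $\|Z\|\le z_0$. If $w\ge\|c\|z_0$, the last probability in (13) therefore has upper limit at most $\Pr\{B'\le-(a-6)w\}$. With $\Phi$ the standard normal distribution function, letting $n\to\infty$ gives

$$\tfrac12\Phi(-aw/\omega)\le e^{-(a-6)^2w^2/(2\omega_1^2)}+(2J+2)e^{-Jw^2}+(10J+11)e^{K_1w^2}\sqrt\zeta. \tag{14}$$

Choose $a$ so large that $(a-6)/\omega_1>(a+1)/\omega$. Put $K_2=(a+1)^2/(2\omega^2)$, and choose the integer $J\ge(1+\gamma)^2$ larger than $K_2$. None of these choices depends on $\kappa$ or on the schemes.

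There is then a constant $w_0>\|c\|z_0$ such that, for all $w\ge w_0$, the left side of (14) is at least $e^{-K_2w^2}$ and the first two terms on the right sum to at most $\frac12e^{-K_2w^2}$. For such $w$, provided $w>(1+\gamma)\kappa$,

$$\sqrt\zeta\ge\frac{e^{-(K_1+K_2)w^2}}{20J+22}.$$

Taking $w=w_0+(1+\gamma)\kappa$ gives $\zeta\ge e^{-K(1+\kappa^2)}$, with $K$ depending only on the model, $\theta$, $G_0$ and $t_0$. The only censoring laws used were $G_0$, the laws $G_\xi$ and the tilted laws, all absolutely continuous with respect to $G_0$. ∎
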